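# Sample Sizes Needed to Stabilize Mixed Equilibria of Bimatrix Games by Improving Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two large populations whose members are randomly matched to play a bimatrix game with bounded random payoffs. Individuals remember only the last round and learn from a sample of $n$ others in the same role. Their rules must be strictly improving in every environment, in the sense of Schlag, but may be selected to suit the expected payoffs of the game. We find that in almost every game, whatever its size, a mixed Nash equilibrium can be made asymptotically stable in continuous time if and only if it has index $+1$ and $n\ge2$. In discrete time the condition is index $+1$ and $n\ge3$. In almost every game with at least three strategies per player, sufficiently large samples implement in discrete time any measurable assignment of initial states to index $+1$ equilibria, up to a set of arbitrarily small measure.

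## 1 Introduction

Evolutionary models with one population for each player role are known to be unfavorable to mixed equilibria. Such equilibria are not evolutionarily stable (Selten, 1980), nor are they asymptotically stable under the replicator dynamic (Eshel and Akin, 1983; Hofbauer and Sigmund, 1988; Ritzberger and Weibull, 1995). This matters for learning, because the replicator dynamic results from optimal boundedly rational imitation when each individual observes one other (Schlag, 1998).

Building on Schlag (1999), Hofbauer and Schlag (2000) showed that a second observation makes a qualitative difference in cyclic $2\times2$ games. Under their rule SPOR$_2$, a population adjusts faster when its average payoff is low. This stabilizes the equilibrium in continuous time. In discrete time the equilibrium remains unstable, and play approaches a small cycle around it if few individuals revise in each round. They close by asking what can be achieved by behavior selected for a given game.

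For larger games, topology gives a necessary condition: a stable regular equilibrium must have index $+1$ (Demichelis and Ritzberger, 2003). Hofbauer (2003) announced a converse for myopic adjustment dynamics in generic two person games, and Du (2026) has proved it for symmetric games. Du's dynamic is a freely chosen vector field for a single population, with no limit on the information used. Other ways of stabilizing mixed equilibria give the players memory in the form of auxiliary variables (Leslie and Collins, 2003; Toonsi and Shamma, 2023). These results do not say how much an individual without memory has to observe.

In this paper we answer that question for generic bimatrix games. The required sample size does not grow with the game. In continuous time, every mixed equilibrium that can be stabilized by strictly improving rules at all can be stabilized with two observations, and none with one. In discrete time, for any fixed proportions of revising individuals, the corresponding number is three. Our rules are strictly improving in all environments, but their switching probabilities are chosen for the game. Some dependence of this kind is to be expected (compare Hart and Mas-Colell, 2003), and we show that it cannot be avoided under double sampling.

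The difficulty is that the linearization of an improving dynamic on the support of a mixed equilibrium has trace zero, so stability must come from nonlinear terms. We decompose the game near the equilibrium into nested cyclic $2\times2$ games and run them at separated speeds. Separating speeds along nested minors is an idea of Fisher and Fuller (1958). The main step here is to show that it also controls the nonlinear interaction of the oscillations, so that the weak damping already present in SPOR$_2$ prevails in each of them.

## 2 Improving imitation

Consider a two person game with finite strategy sets $S^1,S^2$ and random payoffs in $[0,1]$. Expected payoffs are given by matrices $A$ and $B$. There is one infinite population for each role. In the state $(x,y)\in\Delta(S^1)\times\Delta(S^2)$, the vectors of expected payoffs are $\pi^1=Ay$ and $\pi^2=B^Tx$.

Between rounds, a proportion $\gamma_k\in(0,1]$ of population $k$ revises. A revising individual knows his own last strategy and payoff, and those of $n$ individuals sampled independently from his population. A *rule with sample size $n$* assigns a mixed strategy to each such list of $n+1$ observations.

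We want conclusions that hold for all payoff distributions with the given means. We therefore consider rules that first replace each payoff $r$, independently, by a success with probability $r$ and by a failure otherwise. When all realized payoffs are $0$ or $1$, every rule acts in this way. Our positive results thus hold for all payoff distributions, and our negative results apply to all strictly improving rules when payoffs are binary.

In a population with frequencies $x$ and expected payoffs $\pi$, an observation is a success or a failure of strategy $i$ with probability
$$o_i^+=x_i\pi_i,\qquad o_i^-=x_i(1-\pi_i).$$
We call $o=(o^+,o^-)$ the *observation vector*. It lies in a simplex $\Omega$. The strategies chosen by revising individuals have a distribution $x+F(x,\pi)$, where $F$ is a polynomial in $o$ of degree at most $n+1$. We say that the rule *generates* $F$. The population dynamic is
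$$x'=x+\gamma_1F^1(x,Ay),\qquad y'=y+\gamma_2F^2(y,B^Tx),\tag{1}$$
and its limit as $\gamma_1=\gamma_2\to0$ is
$$\dot x=F^1(x,Ay),\qquad \dot y=F^2(y,B^Tx).\tag{2}$$
Following Schlag, a rule is *strictly improving* if $\pi\cdot F(x,\pi)\ge0$ for all $x$ and all $\pi\in[0,1]^S$, with strict inequality unless $\pi$ is constant on the support of $x$.

### 2.1 Construction of rules

**Lemma 1** *Let $F_i=o_i^+g_i^++o_i^-g_i^-$, where the $g_i^\pm$ are polynomials in $o$ of degree at most $m$, and suppose that $\sum_iF_i=0$ on $\Omega$.*

1. *For all small $\theta>0$, $\theta F$ is generated by a rule with sample size $m$.*
2. *If all $g_i^\pm>-1$ on $\Omega$, then $F$ is generated by a rule with some finite sample size.*

**Proof.** Homogenize with $\Xi=\sum_i(o_i^++o_i^-)$, which equals $1$ on $\Omega$. In the first case the forms $h_i^\pm=\Xi^m+\theta g_i^\pm$ have positive coefficients. In the second case so do $h_i^\pm=\Xi^N(\Xi^m+g_i^\pm)$ for large $N$, by Pólya's (1928) theorem on forms that are positive on a simplex.

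Let $n$ be their degree. The forms $o_i^+h_i^++o_i^-h_i^-$ sum to $\Xi^{n+1}$. Each unordered list of $n+1$ observations corresponds to a monomial. After this list, choose $i$ with probability equal to the coefficient of the monomial in $o_i^+h_i^++o_i^-h_i^-$, divided by its coefficient in $\Xi^{n+1}$. This rule generates the required field. □

For a vector $u\neq0$ with $\sum_i u_i=0$, put
$$K_u(x,\pi)=\Big(\prod_{i:\,u_i\ne0}x_i\Big)(u\cdot\pi)\,u .\tag{3}$$
Then $\pi\cdot K_u\ge0$, and $K_u$ has the form required in Lemma 1 with $m=|\operatorname{supp}u|-1$. The sum $R=\sum_{i<j}K_{e_i-e_j}$ is the replicator field $R_i=x_i(\pi_i-x\cdot\pi)$, which is strictly improving. The rule SPOR$_2$ generates $(2-x\cdot\pi)R$.

### 2.2 Restrictions on improving rules

**Proposition 2** *Let $F$ be generated by a strictly improving rule with sample size $n$, and let $0<c<1$.*

1. *The rule only chooses strategies that appear among the $n+1$ observations. Hence all faces of the simplex are invariant.*
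2. *$F(x,c\mathbf 1)=0$ for all $x$.*
3. *If $n\le2$, then $P=D_\pi F(x,c\mathbf1)$ satisfies $u\cdot Pu>0$ for all $u\ne0$ with $\sum_iu_i=0$ and $\operatorname{supp}u\subset\operatorname{supp}x$.*

**Proof.** Let $x$ have support $I$, and let $\pi$ equal $c$ on $I$ and $0$ elsewhere. Then $0\le\pi\cdot F=-c\sum_{j\notin I}F_j$, so no strategy outside $I$ is chosen. Every list of observations from $I$ has positive probability. This gives statement 1, which is due to Schlag.

For any vector $u$ and small $t$ of either sign,
$$0\le(c\mathbf 1+tu)\cdot F(x,c\mathbf1+tu)=t\,u\cdot F(x,c\mathbf1+tu).\tag{4}$$
This gives statement 2.

If $n\le2$, write $F$ as a cubic form in $(x,o^+)$. It vanishes when $o^+=cx$. Taking the coefficient of $c^3$ shows that its part of degree three in $o^+$ is zero. Hence $F$ has degree at most two in $\pi$, and the right side of (4) equals $t^2\,u\cdot Pu+\text{const}\cdot t^3$. For $u$ as in statement 3 this is positive for all small $t\neq0$, which forces $u\cdot Pu>0$. □

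## 3 Cyclic equilibria and summary of main results

Let $E=(p,q)$ be a Nash equilibrium with supports $I$ and $J$. Let $U$ and $V$ be the spaces of vectors with sum zero supported in $I$ and $J$. On $U\times V$ define
$$a(u,v)=u\cdot Av,\qquad b(u,v)=u\cdot Bv .$$
The equilibrium is *regular* if all unused strategies are strictly inferior replies, $U$ and $V$ have the same dimension $d$, and $a$ and $b$ are nondegenerate. It is then *strict* if $d=0$ and *mixed* if $d\ge1$. Its index (Shapley, 1974) is
$$\operatorname{ind}E=(-1)^d\operatorname{sgn}(\det a\,\det b).$$

We call a regular mixed equilibrium *aligned* if $b$ is a positive multiple of $a$. We call it *cyclic* if it has index $+1$ and is not aligned. For $d=1$, aligned means index $-1$, and cyclic means that the game on $I\times J$ is cyclic in the sense of Hofbauer and Schlag.

In almost every game all equilibria are regular (Harsanyi, 1973), their indices sum to one, and none with $d\ge2$ is aligned. In such games the cyclic equilibria are exactly the mixed equilibria of index $+1$.

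Our results, stated in Section 5, are as follows. A regular mixed equilibrium can be made asymptotically stable under (2) by strictly improving rules if and only if it is cyclic and $n\ge2$ (Theorem 6). Under (1), double sampling can keep play close to a cyclic equilibrium when few individuals revise, but it leaves every regular mixed equilibrium unstable. With a third observation, every cyclic equilibrium can be made asymptotically stable under (1), for any $\gamma_1,\gamma_2$ (Theorem 7). These statements are local. Under a rank condition on the payoffs, larger samples allow the basins of strict and cyclic equilibria under (1) to be prescribed up to arbitrarily small measure (Theorem 9).

## 4 Improving dynamics near a mixed equilibrium

Throughout this section $E$ is regular and mixed. We work on the invariant face $\Delta(I)\times\Delta(J)$, with coordinates $\xi=x-p\in U$ and $\eta=y-q\in V$.

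The equilibrium payoffs lie in $(0,1)$, since otherwise $a$ or $b$ would vanish. By Proposition 2, the Jacobian of (2) at $E$ therefore has the *bipartite* form $\begin{pmatrix}0&*\\ *&0\end{pmatrix}$. The spectrum of such a real matrix is symmetric with respect to both axes. In particular, a simple imaginary eigenvalue stays imaginary under small bipartite perturbations.

### 4.1 Obstructions to stability

**Proposition 3** *Let both populations use strictly improving rules with sample size $n$.*

1. *If $E$ is asymptotically stable under (1) or (2), then $\operatorname{ind}E=+1$.*
2. *If $E$ is aligned or if $n=1$, then $E$ is not asymptotically stable under (2).*
3. *If $n\le2$, then $E$ is unstable under (1).*

The first two statements adapt the familiar index, potential and volume arguments (Demichelis and Ritzberger, 2003; Hofbauer and Sigmund, 1988).

**Proof.** Let $X$ be the increment in (1) or the vector field in (2). Let $M(\xi,\eta)$ consist of the orthogonal projections of $Ay$ on $U$ and of $B^Tx$ on $V$. Then $M$ is linear and $\operatorname{sgn}\det(-M)=\operatorname{ind}E$. Strict improvement gives $X\cdot M(\xi,\eta)>0$ in a punctured neighborhood of $E$. By linear homotopy, $-X$ has local degree $\operatorname{ind}E$. At an asymptotically stable rest point of a flow, or fixed point of a continuous map, this degree is $+1$ (Krasnosel'skii and Zabreiko, 1984). This proves statement 1.

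If $b=ca$ with $c>0$, then $\frac d{dt}a(\xi,\eta)=\pi^1\cdot F^1+c^{-1}\pi^2\cdot F^2\ge0$. Orbits starting where $a(\xi,\eta)>0$ cannot converge to $E$.

If $n=1$, then by Proposition 2 each $F^k$ is a sum of terms $x_ix_jc_{ij}(\pi)(e_i-e_j)$. A population's payoffs do not depend on its own state. After division by $\prod_Ix_i\prod_Jy_j$, each term therefore has divergence zero. So (2) preserves a smooth volume near $E$, which excludes asymptotic stability.

If $n\le2$, Proposition 2 shows that the bipartite matrix $DX(E)$ is invertible. The linearization of (1) thus has eigenvalues $1\pm\lambda$ with $\lambda\ne0$. One of them has modulus greater than one. □

### 4.2 Nested cyclic 2 × 2 games

Given bases $u_1,\dots,u_d$ of $U$ and $v_1,\dots,v_d$ of $V$, write $\Delta_k(a)=\det\big(a(u_i,v_j)\big)_{i,j\le k}$, with $\Delta_0=1$.

**Lemma 4** *If $E$ is cyclic, there are bases in which each $u_k$ has at most three nonzero entries, each $v_k$ has the form $e_i-e_j$, and*
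$$(-1)^k\Delta_k(a)\Delta_k(b)>0\qquad(k=1,\dots,d).\tag{5}$$

**Proof.** We prove the following by induction on $d$. Let $U,V$ be $d$-dimensional spaces with bases $(\hat u_i),(\hat v_j)$. Suppose that $(-1)^d\det a\det b>0$ and that $b$ is not a positive multiple of $a$. Then (5) holds for bases in which each $u_k$ is a combination of at most two $\hat u_i$, and each $v_k$ is some $\hat v_j$ or $\hat v_i-\hat v_j$. The lemma follows by taking $\hat u_i=e_i-e_{i_0}$ and $\hat v_j=e_j-e_{j_0}$.

The case $d=1$ is trivial. Let $d\geq2$. Given $u,v$ with $a(u,v)b(u,v)<0$, put
$$a'=a-\frac{a(\cdot,v)\,a(u,\cdot)}{a(u,v)},\qquad b'=b-\frac{b(\cdot,v)\,b(u,\cdot)}{b(u,v)} .$$
These are forms on $(U/\mathbb Ru)\times(V/\mathbb Rv)$. Each quotient has a basis consisting of $d-1$ of the given basis vectors. With $u_1=u$ and $v_1=v$, Gaussian elimination gives $\Delta_k(a)=a(u,v)\Delta_{k-1}(a')$, and likewise for $b$. In particular $(-1)^{d-1}\det a'\det b'>0$. It remains to choose $u,v$ of the permitted form so that $b'$ is not a positive multiple of $a'$.

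Define $T:V\to V$ by $b(\cdot,v)=a(\cdot,Tv)$. If $T$ is a scalar, it is negative, and any $u=\hat u_i$, $v=\hat v_j$ with $a(u,v)\ne0$ will do.

Otherwise one of the vectors $\hat v_j$, $\hat v_i-\hat v_j$ is not an eigenvector of $T$. Call it $v$. The functionals $a(\cdot,v)$ and $b(\cdot,v)$ are independent, and they remain so on some plane spanned by two of the $\hat u_i$. This plane contains a nonempty open set of vectors $u$ with $a(u,v)b(u,v)<0$. For $d=2$ any of them works, since then $a'b'<0$.

Let $d\ge3$, and suppose that $b'=ca'$ with $c>0$. Then
$$b-ca=b(\cdot,v)\frac{b(u,\cdot)}{b(u,v)}-c\,a(\cdot,v)\frac{a(u,\cdot)}{a(u,v)}$$
has rank at most two, so $c$ is an eigenvalue of $T$. Because $a(\cdot,v)$ and $b(\cdot,v)$ are independent, this identity determines $a(u,\cdot)/a(u,v)$ from $c$, and hence the direction of $u$. Only finitely many directions have to be avoided. □

### 4.3 Behavior of the nested oscillations

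Let $E$ be cyclic and fix bases as in Lemma 4. For $\varepsilon_1,\dots,\varepsilon_d>0$, consider
$$F^1=\sum_k\varepsilon_kK_{u_k},\qquad F^2=(2-y\cdot\pi)\sum_k\varepsilon_kK_{v_k}.$$
With $\xi=\sum\xi_ku_k$ and $\eta=\sum\eta_kv_k$, the dynamic (2) becomes
$$\dot\xi_k=\varepsilon_k\,\rho_k(\xi)\,a(u_k,\eta),\qquad \dot\eta_k=\varepsilon_k\,\tau_k(\eta)\,\sigma\,b(\xi,v_k).\tag{6}$$
Here $\rho_k,\tau_k>0$ are the products in (3), and $\sigma=2-x\cdot By$.

We need the standard cubic normal form. Consider a smooth vector field on $\mathbb R^{2m}$ with a zero at the origin and eigenvalues $\lambda_{\pm k}=\pm i\omega_k$. Suppose that $\sum n_k\omega_k\ne0$ for all integers with $0<\sum|n_k|\le4$. In complex eigencoordinates, with $z_{-k}=\bar z_k$, write
$$\dot z_\nu=\lambda_\nu z_\nu+Q^\nu(z,z)+C^\nu(z,z,z)+O(|z|^4),$$
where $Q^\nu$ and $C^\nu$ are symmetric. The substitution $z\mapsto z+h(z,z)$, with $h^\nu_{\alpha\beta}=Q^\nu_{\alpha\beta}/(\lambda_\alpha+\lambda_\beta-\lambda_\nu)$, removes the quadratic terms and leaves the cubic terms $C+2Q(z,h)$. Removing the nonresonant cubic terms gives
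$$\dot z_k=z_k\Big(i\omega_k+\sum_{l=1}^mc_{kl}|z_l|^2\Big)+O(|z|^4),\tag{7}$$
where
$$c_{kl}=(2-\delta_{kl})\Big[3C^k_{k,l,-l}+2\sum_{\nu=\pm1,\dots,\pm m}\big(T_1^\nu+T_2^\nu+T_3^\nu\big)\Big],\tag{8}$$
$$T_1^\nu=-\frac{Q^k_{k\nu}Q^\nu_{l,-l}}{\lambda_\nu},\qquad T_2^\nu=\frac{Q^k_{l\nu}Q^\nu_{k,-l}}{\lambda_k-\lambda_l-\lambda_\nu},\qquad T_3^\nu=\frac{Q^k_{-l,\nu}Q^\nu_{kl}}{\lambda_k+\lambda_l-\lambda_\nu}.$$
We call such a field *damped* if there are weights $w_k>0$ with
$$w_k\operatorname{Re}c_{kk}+\sum_{l\ne k}w_l|\operatorname{Re}c_{kl}|<0\qquad(k=1,\dots,m).\tag{9}$$
Among fields with a bipartite Jacobian at the origin, this property is open in the $C^3$ topology.

**Proposition 5** *The rates $\varepsilon_1,\dots,\varepsilon_d$ can be chosen so that (6) is damped.*

**Proof.** Let $X_m$ consist of the first $m$ pairs of equations in (6), with $\xi_k=\eta_k=0$ for $k>m$. We show that $X_1$ is damped, and that if $X_{m-1}$ is damped, then so is $X_m$ for small $\varepsilon=\varepsilon_m$. Let $Y$ denote $X_m$ at $\varepsilon=0$.

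*The slow game.* By (5) there are unique vectors
$$\tilde u\in u_m+\operatorname{span}(u_1,\dots,u_{m-1}),\qquad \tilde v\in v_m+\operatorname{span}(v_1,\dots,v_{m-1})$$
with $b(\tilde u,v_k)=a(u_k,\tilde v)=0$ for $k<m$. The field $Y$ vanishes on the plane $Z=\{(s\tilde u,t\tilde v)\}$, where $(s,t)=(\xi_m,\eta_m)$. The numbers
$$\alpha=a(u_m,\tilde v)=\frac{\Delta_m(a)}{\Delta_{m-1}(a)},\qquad \beta=b(\tilde u,v_m)=\frac{\Delta_m(b)}{\Delta_{m-1}(b)}$$
have opposite signs.

Since $p\cdot B\tilde v=0$ and $b(\tilde u,\tilde v)=\beta$, we have $\sigma=\sigma_0(s)-\beta st$ on $Z$, with $\sigma_0$ affine and positive near $0$. On $Z$, the last pair of equations divided by $\varepsilon$ reads
$$\dot s=\alpha\rho(s)\,t,\qquad \dot t=\beta\tau(t)\big(\sigma_0(s)-\beta st\big)s,\tag{10}$$
with $\rho,\tau>0$. The function
$$H=|\beta|\int_0^s\frac{r\,\sigma_0(r)}{\rho(r)}\,dr+|\alpha|\int_0^t\frac r{\tau(r)}\,dr$$
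has a nondegenerate minimum at $0$ and satisfies $\dot H=-|\alpha|\beta^2s^2t^2$. One turn around the origin therefore lowers $H$ by an amount of exact order $H^2$. Comparison with the return map of (7) shows that the coefficient $c^*$ of (10) has $\operatorname{Re}c^*<0$. This settles $m=1$. From now on let $m\ge2$.

*The linear part.* The matrix $DY(0)$ vanishes on $Z$ and equals $DX_{m-1}(0)$ on the complement $\{s=t=0\}$. The spectral projection of $DX_m(0)$ belonging to the two small eigenvalues is analytic in $\varepsilon$. On its range, $DX_m(0)$ is represented by $\varepsilon(S+O(\varepsilon))$, where $S$ is the linearization of (10). Hence eigencoordinates can be chosen analytically in $\varepsilon$, including at $\varepsilon=0$.

By the bipartite symmetry, all eigenvalues are imaginary. The frequencies $\omega_k$ with $k<m$ converge to those of $X_{m-1}$, and $\omega_m/\varepsilon$ has a positive limit. So the nonresonance condition holds for small $\varepsilon>0$.

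Call the indices $\pm m$ *slow* and the others *fast*. We use three facts.

(i) Coefficients of $Q$ and $C$ with a slow upper index are $O(\varepsilon)$, because $Y$ preserves $s$ and $t$.

(ii) Coefficients with only slow lower indices are $O(\varepsilon)$, because $Y$ vanishes on $Z$. For the same reason, coefficients with all indices slow, divided by $\varepsilon$, converge to those of (10).

(iii) At every $\zeta\in Z$ the matrix $DY(\zeta)$ is bipartite, because the factors $a(u_k,\eta)$ and $b(\xi,v_k)$ with $k<m$ vanish there. For small $\zeta$, its fast eigenvalues $\lambda_k(\zeta)$ are therefore imaginary, and $\lambda_{-k}(\zeta)=-\lambda_k(\zeta)$. The perturbation formula for a simple eigenvalue gives, with coefficients taken at $\varepsilon=0$,
$$\lambda_k(\zeta)=\lambda_k+2Q^k_{k\zeta}+3C^k_{k\zeta\zeta}+4\sum_{\nu\text{ fast},\,\nu\ne k}\frac{Q^k_{\nu\zeta}Q^\nu_{k\zeta}}{\lambda_k-\lambda_\nu}+O(|\zeta|^3).\tag{11}$$
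A subscript $\zeta$ means that this vector is inserted as an argument.

*The coefficients with $k<m$.* For any $l$, the sum of $T_1^\nu$ over slow $\nu$ is $Q^k_{k\zeta}$, where $\zeta$ has slow coordinates $-Q^\nu_{l,-l}/\lambda_\nu$ and fast coordinates zero. This vector is real, and by (i) it converges to a point of $Z$. The linear term in (11) is imaginary, so the real part of this sum tends to zero.

Let $l<m$. For slow $\nu$, the terms $T_2^\nu$ and $T_3^\nu$ are $O(\varepsilon)$ by (i). The one exception is $T_2^\nu$ for $l=k$, which equals $T_1^\nu$ and has just been treated. All remaining terms converge to those of $X_{m-1}$. Hence $\operatorname{Re}c_{kl}$ converges to its value for $X_{m-1}$.

Let $l=m$. Then $T_1^\nu=O(\varepsilon)$ for fast $\nu$ by (ii), and $T_2^\nu,T_3^\nu=O(\varepsilon)$ for slow $\nu$ by (i). The two remaining terms with small denominators cancel exactly:
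$$T_2^k+T_3^k=Q^k_{km}Q^k_{k,-m}\Big(-\frac1{\lambda_m}+\frac1{\lambda_m}\Big)=0 .$$
What is left of (8) converges to the coefficient of $\zeta_m\zeta_{-m}$ in (11). This coefficient is imaginary, being the mean of the quadratic term over the circle $|\zeta_m|=1$. Hence $\operatorname{Re}c_{km}\to0$.

*The coefficients with $k=m$.* Let $l<m$. By (i), all terms in (8) are $O(\varepsilon)$ except possibly
$$T_2^{-l}+T_3^{l}=\frac{Q^m_{l,-l}}{\lambda_m}\big(Q^{-l}_{m,-l}+Q^l_{ml}\big).$$
The first factor is bounded. The second vanishes at $\varepsilon=0$, by (11) and $\lambda_l(\zeta)+\lambda_{-l}(\zeta)=0$. So $c_{ml}=O(\varepsilon)$.

For $l=m$, the terms with fast $\nu$ are $O(\varepsilon^2)$ by (i) and (ii). Therefore $c_{mm}/\varepsilon\to c^*$.

Now keep the weights $w_1,\dots,w_{m-1}$ of $X_{m-1}$. For a large $w_m$, independent of $\varepsilon$, inequality (9) holds for $k=m$ and all small $\varepsilon$. Decreasing $\varepsilon$ further gives (9) for $k<m$. □

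## 5 Application to the imitation dynamics

We return to the whole state space. Write
$$\mu=\sum_{i\notin I}x_i+\sum_{j\notin J}y_j$$
for the mass of unused strategies. Functions on the face of $E$ are extended by a fixed affine projection onto that face. The letters $c,C$ denote positive constants.

### 5.1 Double sampling

**Theorem 6** *Let $E$ be a regular mixed equilibrium of a bimatrix game. There are strictly improving rules with sample size $n$ under which $E$ is asymptotically stable for (2) if and only if $E$ is cyclic and $n\ge2$.*

*For cyclic $E$, the double sampling rules can be chosen with two further properties.*

1. *The same rules stabilize under (2) the nearby equilibrium of every nearby game.*
2. *There are a neighborhood of $E$ and a constant $C$ such that, for all small $\gamma_1=\gamma_2=\gamma$, every orbit of (1) starting in this neighborhood eventually stays within $C\sqrt\gamma$ of $E$.*

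**Proof.** Necessity follows from Proposition 3. For sufficiency, take the rates of Proposition 5 and put
$$F^1=\sum_k\varepsilon_kK_{u_k}+\delta R,\qquad F^2=(2-y\cdot\pi)\,G,\qquad G=\sum_k\varepsilon_kK_{v_k}+\delta R.\tag{12}$$
For $\delta>0$ both fields are strictly improving. By Lemma 1, a common small multiple of them is generated by double sampling rules. This multiple only rescales time.

For small $\delta$ the dynamic on the face is still damped. The same is true at the continuation of $E$ in nearby games, where the Jacobian is again bipartite. Property 1 will therefore follow from the stability proof.

Only $\delta R$ acts on unused strategies, so $\dot\mu\le-c\mu$ near $E$. Let $z$ be the coordinates of (7), and put $N=\max_k|z_k|^2/w_k$. One step of (1) with $\gamma_1=\gamma_2=\gamma$ gives
$$|z_k'|^2\le|z_k|^2\Big(1+2\gamma\sum_l\operatorname{Re}c_{kl}|z_l|^2\Big)+C\gamma\big(|z|^5+|z|\mu\big)+C\gamma^2(|z|+\mu)^2 .$$
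In the first term, bound each summand with $l\neq k$ by $|\operatorname{Re}c_{kl}|w_lN$. Near $E$ the resulting expression increases with $|z_k|^2\in[0,w_kN]$. By (9) it is therefore at most $w_k(N-c\gamma N^2)$. Thus $L=N+\mu$ satisfies
$$L'\le L-c\gamma L^2+C\gamma^2L\tag{13}$$
on a neighborhood that does not depend on $\gamma$.

As $L$ is Lipschitz, letting $\gamma\to0$ shows that its upper derivative along (2) is at most $-cL^2$. So $E$ is asymptotically stable. For small $\gamma$, (13) shows that a fixed sublevel set of $L$ is forward invariant under (1), and that $\limsup L\le C\gamma/c$ in this set. Property 2 follows because $\operatorname{dist}(\cdot,E)^2\le CL$. □

As an example, take Shapley's (1964) game. Here $A$ is the $3\times3$ identity matrix, and $B_{ij}$ is $1$ for $j=i+1\pmod3$ and $0$ otherwise. The equilibrium is cyclic, and it is linearly unstable under SPOR$_2$. For $u_1=e_1-e_3$ and $v_1=e_1-e_2$ we have $a(u_1,v_1)=1$ and $b(u_1,v_1)=-2$. To stabilize the equilibrium, it thus suffices that population one switches mainly between strategies 1 and 3, while population two switches mainly between 1 and 2 and uses the multiplier of SPOR$_2$.

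No single pair of strictly improving double sampling rules stabilizes all cyclic equilibria. To see this, consider $3\times3$ games in which all rows and columns of $A$ and $B$ average $\frac12$. At the uniform equilibrium, the matrices $P_1,P_2$ of Proposition 2 do not depend on the game and have positive determinant on $U$ and $V$. The forms $a,b$ can be any small matrices. Choose them not proportional and such that $P_1aP_2b^T$ has nonreal eigenvalues. The equilibrium is then cyclic and linearly unstable.

### 5.2 Triple sampling

In discrete time, the cubic damping of (12) is too weak to offset the overshooting caused by finite steps. A third observation allows one population to slow down as its observation vector approaches the equilibrium value. We combine this with faster adjustment when losing, as in SPOR$_2$ and in Bowling and Veloso (2002).

**Theorem 7** *Fix $\gamma_1,\gamma_2\in(0,1]$. Let $E$ be a regular mixed equilibrium, not aligned if $d\ge2$. There are strictly improving rules with sample size $n$ under which $E$ is asymptotically stable for (1) if and only if $\operatorname{ind}E=+1$ and $n\ge3$. In that case, population one needs only two observations.*

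**Proof.** Necessity follows from Proposition 3. For sufficiency, $E$ is cyclic, and we take $F^1$ and $G$ from (12).

On the face, $F^1$ is linear in $\eta$ and $G$ is linear in $\xi$. The product of their linearizations at $E$ has $d$ distinct negative eigenvalues, since (12) is damped. In suitable linear coordinates on $U$ and $V$,
$$F^1=\eta+O(|\xi||\eta|),\qquad G=-\Lambda\xi+O(|\xi||\eta|),$$
where $\Lambda$ is diagonal with distinct positive entries $\Lambda_k$. Put $\langle\xi,\eta\rangle=\xi\cdot\Lambda\eta$ and $r=(|\xi|^4+|\eta|^2)^{1/4}$.

*The rule.* Let $o$ be the observation vector of population two, and $o^*$ its value at $E$. On the face, $o-o^*$ is a linear function of $(\xi,\eta)$ up to $O(|\xi||\eta|)$. This linear function is injective. Indeed, $o^++o^-=y$ determines $\eta$, and for $\eta=0$ the changes $q_j(B^T\xi)_j$ in $o^+$ determine $\xi$.

Hence there are affine coordinates $(\hat\xi,\hat\eta,\hat\zeta)$ on $\Omega$, centered at $o^*$, which equal $(\xi,\eta,0)+O(|\xi||\eta|)$ on the face. For $\kappa>0$ put
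$$\phi=\langle\hat\xi,\hat\xi\rangle+\kappa\langle\hat\xi,\hat\eta\rangle+\kappa^2\langle\hat\eta,\hat\eta\rangle+|\hat\zeta|^2 .$$
This is a quadratic polynomial in $o$, positive except at $o^*$. Define
$$F^2=\phi\,G+\sum_{i<j,\ \{i,j\}\not\subset J}K_{e_i-e_j}.$$
This field is strictly improving, because at $o^*$ all strategies in use earn the same payoff. For small $h>0$, Lemma 1 provides rules with sample sizes two and three that generate $hF^1/\gamma_1$ and $hF^2/\gamma_2$.

On the face, (1) then has the increment $hX$, where
$$X=\Big(\eta+O(r^3),\ -\langle\xi,\xi\rangle\Lambda\xi-\kappa\langle\xi,\eta\rangle\Lambda\xi+O_\kappa(r^5)\Big).$$
Only error terms marked with $\kappa$ depend on $\kappa$. The leading part $X_0=(\eta,-\langle\xi,\xi\rangle\Lambda\xi)$ conserves $H=\frac12|\eta|^2+\frac14\langle\xi,\xi\rangle^2$. With $D=\langle\xi,\eta\rangle^2$, the derivative of $H$ along $X$ is
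$$XH=-\kappa D+O(r^6)+O_\kappa(r^7).\tag{14}$$

*A strict Lyapunov function.* Let $\Phi_t$ be the flow of $X_0$. We claim that $D$ does not vanish identically on any orbit segment in $\{H=1\}$. Otherwise $\langle\xi,\xi\rangle$ would equal a constant $c_0$ on the segment. If $c_0=0$, then $\xi=\eta=0$. If $c_0>0$, each $\xi_k$ is a harmonic oscillation with frequency $\sqrt{c_0\Lambda_k}$. These frequencies are distinct, so $\sum\Lambda_k\xi_k^2$ is constant only if all amplitudes vanish. Both cases are contradictory.

We now correct $H$ by integrating along the flow, a standard device (see Malisoff and Mazenc, 2009). On $\{H=1\}$ put
$$W=-\int_0^1(1-t)\,D\circ\Phi_t\,dt,\qquad\text{so that}\qquad X_0W=D-\int_0^1D\circ\Phi_t\,dt .$$
Extend $W$ by $W(\tau\xi,\tau^2\eta)=\tau^5W(\xi,\eta)$ for $\tau\ge0$. The extension is $C^2$. By the claim, compactness and homogeneity, $X_0W\le D-cr^6$. Also $XW=X_0W+O_\kappa(r^7)$. Together with (14), this gives for $L=H+\kappa W$
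$$XL\le(C-c\kappa)\,r^6+O_\kappa(r^7),$$
with $c,C$ independent of $\kappa$. Fix $\kappa$ so large that $XL\le-2r^6$ near $E$. There $L$ is of exact order $r^4$.

*The discrete step.* We have $L_{\xi\xi}=O(r^2)$, $L_{\xi\eta}=O(r)$ and $L_{\eta\eta}=O(1)$. The increments of $\xi$ and $\eta$ are $O(hr^2)$ and $O(hr^3)$. By Taylor's formula, on the face and for small $h$,
$$L'\le L-2hr^6+Ch^2r^6\le L-hr^6 .$$
Off the face, the projected increment changes by $O(h\mu)$, while $\mu'\le(1-ch)\mu$. The gradient of $L$ vanishes at $E$. Hence the Lipschitz function $\mathcal L=L+\mu$, which is positive near $E$ except at $E$, satisfies
$$\mathcal L'\le\mathcal L-ch(r^6+\mu)\le\mathcal L-c'h\operatorname{dist}(\cdot,E)^6\tag{15}$$
near $E$. This proves asymptotic stability. □

For a strict equilibrium, the last bound in (15) holds with $\mathcal L=\mu$ when both populations use small multiples of $R$.

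### 5.3 Large samples

Let $\bar a,\bar b$ be the forms $u\cdot Av$ and $u\cdot Bv$ on the tangent spaces of $\Delta(S^1)$ and $\Delta(S^2)$. We now assume that
$$\bar a\text{ and }\bar b\text{ have rank at least two and are linearly independent.}\tag{16}$$
This holds in Shapley's game, and in almost every game with at least three strategies per player.

Fix $\gamma_1,\gamma_2$. For population $k$ with interior frequencies $x$ and payoffs $\pi$, call a step to $x'$ *allowed* if $\pi\cdot(x'-x)>0$ and $|x_i'-x_i|<\gamma_kx_i/2$ for all $i$. This is an open condition on $x'$ and the observation vector. A *path* is a finite sequence of interior states in which both populations take allowed steps.

**Lemma 8** *Assume (16). There is a proper algebraic set $\Sigma$ such that from every interior state outside $\Sigma$ a path leads into every nonempty open set of states.*

**Proof.** Let $\alpha_y(u)=u\cdot Ay$ and $\beta_x(v)=x\cdot Bv$ on the tangent spaces. By (16), each of these functionals vanishes only on a set of codimension at least two. Elsewhere the polynomial vector fields
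$$\big(\alpha_y(u)u'-\alpha_y(u')u,\ 0\big),\qquad\big(0,\ \beta_x(v)v'-\beta_x(v')v\big)\tag{17}$$
span $\ker\alpha_y\times\ker\beta_x$.

We first show that no piece of a smooth hypersurface is tangent to all these fields. After shrinking such a piece, its conormal would be $(c_1\alpha_y,c_2\beta_x)$, and by symmetry we may assume $c_1\alpha_y\ne0$. Its slices for fixed $y$ are then parallel to $\ker\alpha_y$, so it is locally given by $x\cdot Ay=\varphi(y)$. Consequently
$$\big(A^Tx-d\varphi(y)\big)\wedge\beta_x=0$$
on each slice, both factors being regarded as functionals on the tangent space of $\Delta(S^2)$.

Move $x$ in a direction $u\in\ker\alpha_y$ and take the quadratic term. This gives $\bar a(u,\cdot)\wedge\bar b(u,\cdot)=0$. As $y$ varies, $\ker\alpha_y$ runs through infinitely many hyperplanes, so the identity holds for all $u$. Two linear maps that are pointwise dependent, one of rank at least two, are proportional. This contradicts (16).

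Let $\Sigma_0$ be the algebraic set where the Lie algebra generated by (17) does not span the tangent space. It is proper, since otherwise the Frobenius theorem, applied near a point of maximal rank, would give a tangent hypersurface. For analytic vector fields the rank of this algebra is constant along their orbits (Nagano, 1966). So $\Sigma_0$ is invariant, and therefore contains no hypersurface.

Let $\Sigma$ consist of $\Sigma_0$ and the zero sets of $\alpha$ and $\beta$. It has codimension at least two, so its complement in the interior is connected. By Chow's (1939) theorem, any two points of this complement are joined within it by finitely many integral curves of the fields (17).

Take such a curve ending in the given open set. Add a small positive multiple of the replicator field to each of its fields. The perturbed curve still ends in the open set, and both populations now improve strictly. A sufficiently fine Euler polygon is the required path. □

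**Theorem 9** *Assume (16), and fix $\gamma_1,\gamma_2\in(0,1]$. Let $E_1,\dots,E_m$ be distinct equilibria, each strict or cyclic. Let $D_1,\dots,D_m$ be a Borel partition of the state space, and let $\varepsilon>0$. Then there are strictly improving rules with finite sample size such that, under (1), every $E_l$ is asymptotically stable and, outside a set of Lebesgue measure less than $\varepsilon$, initial states in $D_l$ converge to $E_l$.*

**Proof.** Normalize Lebesgue measure to one. We will obtain the bound $3\varepsilon$, which suffices. Let $o^k(z)$ be the observation vector of population $k$ in state $z$. The points $o^k(E_l)$ are distinct for distinct $l$, because one strategy of a regular equilibrium determines the other.

*Local rules.* Let $F_l^k$ be the generated fields that stabilize $E_l$ in Section 5.2. Choose $h$ so small that their polynomials $g_i^\pm$ from Lemma 1 are bounded by $1/4$ in absolute value.

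Pick an interior state $z_l$ in the corresponding basin, with both payoff vectors nonconstant. Let $O_l^k$ consist of $o^k(E_l)$ and the observation vectors along the orbit of $z_l$. These sets are countable and compact. For $z_l$ close to $E_l$, they are disjoint for distinct $l$. Let $O^k$ be their union.

The states from which $z_l$ can be reached in one allowed step form a nonempty open set. By Lemma 8, a path leads from every interior state outside $\Sigma$ exactly to $z_l$.

*Prescribed steps.* Choose compact sets $\tilde D_l\subset D_l$ of total measure greater than $1-\varepsilon$. The image of Lebesgue measure under $o^k$ has no atoms, and it is carried by observation vectors with interior frequencies and nonconstant payoffs. Each such vector admits an allowed step. We can therefore find finitely many disjoint compact sets $C_i^k$ of such vectors, disjoint from $O^k$, with total image measure greater than $1-\varepsilon$, and so small that:

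- for each $C_i^k$, some nonempty open set of targets is allowed at all its points;
- for each $(i,j)$, the states with $o^1\in C^1_i$ and $o^2\in C_j^2$ meet at most one $\tilde D_l$.

Choose targets $x^i$ for $C_i^1$ and $y^j$ for $C_j^2$ generically. The states $(x^i,y^j)$ then lie outside $\Sigma$, and in each population their observation vectors are distinct and lie outside $O^k$. Join $(x^i,y^j)$ by a path to the appropriate $z_l$, with $l$ arbitrary if no $\tilde D_l$ is met.

Perturb the intermediate states so that, in each population, all nonterminal states of all paths have distinct observation vectors outside $O^k$. Remove small open neighborhoods of these finitely many vectors from the $C_i^k$, keeping the measure above $1-\varepsilon$. We have now prescribed a locally constant allowed target on a compact set $C^k\subset\Omega$ disjoint from $O^k$. It consists of the reduced sets $C_i^k$ and the finitely many vectors.

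*A continuous dynamic.* Fix a population and drop the index $k$. Extend the target $x'(o)$ as a locally constant allowed target to a neighborhood of $C$ disjoint from $O$. Let $\chi:\Omega\to[0,1]$ be continuous, equal to $1$ on $C$, and compactly supported in this neighborhood.

Put $g_i=(x_i'-x_i)/(\gamma x_i)$. Then $|g_i|<1/2$, $x\cdot g=0$ and $o^+\cdot g>0$. For a vector function $\Gamma$ on $\Omega$, let $\tilde\Gamma=\Gamma-(x\cdot\Gamma)\mathbf1$ and
$$N_i(\Gamma)=x_i\,\tilde\Gamma_i\,(o^+\cdot\tilde\Gamma).$$
The components of $N(\Gamma)$ sum to zero, and $\pi\cdot N(\Gamma)=(o^+\cdot\tilde\Gamma)^2\ge0$. For $\Gamma^*=\chi g/\sqrt{o^+\cdot g}$ we get $N(\Gamma^*)=\chi^2(x'-x)/\gamma$.

Choose continuous $\psi_l^*$ with $\sum_l(\psi_l^*)^2\le1$ that vanish on $C$ and equal $\delta_{jl}$ near $O_j$. Put
$$F^*=\sum_l(\psi_l^*)^2F_l+N(\Gamma^*).$$
The resulting dynamic (1) takes the prescribed steps. It agrees with the $l$-th local dynamic along the orbit of $z_l$, and on a small sublevel set $\mathcal N_l$ of the function in (15).

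The states in $\tilde D_l$ with $o^k\in\bigcup_iC^k_i$ for $k=1,2$ form a compact set. Some iterate of the dynamic maps it into the interior of $\mathcal N_l$. These compact sets have total measure greater than $1-3\varepsilon$.

*Approximation by finite samples.* Let $\Theta(o)=\prod_l|o-o(E_l)|^6$. Suppose that $f$ is continuous on $\Omega$ and constant near each $o(E_l)$. For every $t>0$, some polynomial differs from $f$ by at most $t\Theta$. Indeed, subtract a polynomial agreeing with $f$ through order six at these points, divide by $\Theta$, and apply the Weierstrass theorem.

Approximate $\psi_l^*$ and $\Gamma^*$ in this way by $\psi_l$ and $\Gamma$, and put
$$F=\sum_l(\psi_l^2+t\Theta)F_l+N(\Gamma).$$
At every point one of the weights $\psi_l^2+t\Theta$ is positive, so $F$ is strictly improving. The functions $g_i^\pm$ of $F^*$ are at least $-3/4$. For small $t$, those of $F$ are thus greater than $-1$, and Lemma 1 provides a rule that generates $F$.

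Finally, $F-F^*=O(t\Theta)$. For small $t$, the last bound in (15) therefore persists on the fixed sets $\mathcal N_l$, with half the constant. By uniform continuity, the compact sets above still enter the $\mathcal N_l$. This proves the theorem. □

## 6 Conclusion

The difference between single and double sampling found by Hofbauer and Schlag extends to bimatrix games of every size. In generic games and continuous time, strictly improving rules with one observation can stabilize only strict equilibria. With two they can stabilize each equilibrium of index $+1$, and larger samples add no others. In discrete time the same jump occurs between two and three observations. The small cycles that remain under double sampling therefore reflect a lack of information, which one more observation removes.

Theorem 9 shows how little the improving condition restricts equilibrium selection once samples are large. In almost every game with at least three strategies per player, any given equilibrium of index $+1$ can attract all but an arbitrarily small share of initial states. This holds even if the equilibrium is mixed and the game also has strict equilibria.

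These results concern what improving behavior can sustain, and do not explain how a population would come to use rules suited to its game. The rates in Proposition 5 may be very unequal, convergence may be slow, and we have no bound on the sample size in Theorem 9. We also leave open whether aligned equilibria of index $+1$, which occur only in a null set of games, can be stabilized in discrete time.
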